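# How Long Self-Rewarding Takes: Nearly Tight Round Bounds for Black-Box Alignment of Linear Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-rewarding model is retrained repeatedly with its own log-likelihood as the reward. Fu et al. (2026) argue that this rapidly contracts the policy condition number, so that a few rounds produce a confident model. We determine how many rounds are needed for linear softmax models of dimension $d$ whose base weights have norm at most $R$. We work in a black-box protocol: the algorithm shifts weights it cannot read, deploys one model per round, and observes the features and self-rewards of $n$ responses, with log-normalizers accurate to $1/n$. For base models with a positive margin and $n$ above a polynomial threshold, the optimal number of rounds is
$$\widetilde\Theta\big(\min\{d,\ 1+(R/\log n)^{2/3}\}\big).$$
The lower bound covers all randomized algorithms in the protocol. It holds even when the base model has condition number below 2, unit margin and an exponentially decaying feature spectrum. The matching algorithm reuses prompts and recovers the base model's most likely responses. We also give a two-dimensional counterexample to the linear softmax guarantee of Fu et al. as stated.

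## 1 Introduction

Self-Rewarding Language Models (SRLMs) generate responses, grade them and train on the grades (Yuan et al., 2024). In the simplest version the grade is the model's own log-likelihood, and the aim is to concentrate probability on the most likely response (Huang et al., 2025). Generations within a round can run in parallel, but each round must wait for the previous update. The number of rounds is therefore the sequential cost of the method.

Fu et al. (2026) study this loop through the *policy condition number* $\kappa_t$, the expected inverse probability of the model's top response. They argue that one update is limited by $\kappa_0$, while iteration removes this dependence geometrically. For linear softmax models, their iteration threshold has no explicit dependence on the dimension or the weight norm. Under exponential spectral decay, the dimension also disappears from their error bound.

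How fast can any self-rewarding algorithm contract $\kappa_t$? The obstacle is that an update which separates the observed responses can promote others that have never been sampled. We measure the cost of this obstacle up to logarithmic factors, in the black-box protocol of Definition 3.1. Our contributions are the following.

- **A Lower Bound for All Black-Box Algorithms.** In the worst case, reducing $\kappa_t$ by more than ten percent takes $\Omega(\min\{d,(R/\log(nR))^{2/3}\})$ rounds. This holds for a well-conditioned base model with exponential spectral decay.
- **A Nearly Matching Algorithm.** Given a base margin, prompt reuse and polynomially many samples, an accelerated form of self-rewarding attains this bound up to logarithms. The margin and $\kappa_0$ enter its round count only logarithmically.
- **An Exponential Benefit of Iteration.** When $d>240T$, any $T$-round algorithm needs $\exp(\Omega(R/T^{3/2}))/(2T)$ samples per round. With enough rounds, polynomially many suffice.
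- **Application to the DPO Update.** With regularization $\beta$ small enough, the update of Fu et al. can remain unconfident for order $\beta^2R^2$ rounds in dimension two when solved by gradient descent. Their assumptions hold along the whole trajectory.

## 2 Related Work

**Theory of Self-Improvement.** Huang et al. (2025) introduced sharpening and proved a sample lower bound in terms of coverage, which is $\kappa_0$ in our notation. The lower bound of Fu et al. (2026) concerns a single round. Foster et al. (2025) introduced the sampling-oracle view of linear softmax alignment that our protocol follows. They proved a coverage lower bound on oracle calls and a computational barrier for training-time exploration. Our bound is information-theoretic, counts rounds, and applies when $\kappa_0<2$.

With external preference labels, Kim et al. (2026) obtain geometric convergence of on-policy DPO once the batch exceeds a coverage threshold, which can be exponential in the parameter radius. They also obtain convergence in two rounds from an optimal design computed before training. In our protocol, features must instead be discovered through calls.

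**Optimization with Local Oracles.** The exponent $2/3$ comes from Carmon et al. (2020). They showed that $\widetilde\Theta((R/r)^{2/3})$ calls are necessary and sufficient for convex minimization with an oracle that optimizes over balls of radius $r$. Our inner solver is a variant of their acceleration. It uses the two kinds of step familiar from bundle and level methods (see Lan, 2015), and the center-of-gravity method in low dimension (Levin, 1965; Newman, 1965).

Like theirs, our hard instance descends from Nemirovski (1994). Their lower bound does not apply directly, for two reasons. Confidence in *some* response is a nonconvex goal, and one vector $\theta_0$ must both define the obstacles and point toward a solution. We also replace the usual random rotation by random geometric offsets, whose memorylessness we use as Miller et al. (2013) do for graph decomposition. This handles unbounded updates in dimension only $O(T)$.

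## 3 Preliminaries

**Notations and Setup.** An instance consists of a prompt distribution $\mu$, a finite response set $\mathcal Y$, features $\varphi(x,y)\in\mathbb R^d$ with $\|\varphi\|\le1$, and base weights $\theta_0$ with $\|\theta_0\|\le R$, where $R\ge2$. Norms are Euclidean. Policies have the form $\pi_\theta(y\mid x)\propto e^{\langle\theta,\varphi(x,y)\rangle}$. We write $p_w=\pi_{\theta_0+w}$ for the base model shifted by $w$.

For the model $\pi_t$ of round $t$, let $y_t^*(x)$ be a most likely response. Define
$$\kappa_t=\mathbb E_{x\sim\mu}\frac1{\pi_t(y_t^*(x)\mid x)},\qquad \gamma_t=\inf_x\log\frac{\pi_t(y_t^*(x)\mid x)}{\max_{y\ne y_t^*(x)}\pi_t(y\mid x)}.$$
The *failure rate* of $\pi_T$ at level $\delta$ is $\mathbb P_{x\sim\mu}[\pi_T(y_T^*(x)\mid x)\le1-\delta]$.

**The DPO Update.** Fu et al. use a squared-loss form of DPO (Rafailov et al., 2023; Gao et al., 2024) with reward $\log\pi_t$. Given pairs $y_i,y_i'\sim\pi_t(\cdot\mid x_i)$, their loss for linear softmax models is
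$$\mathcal L_t(\theta)=\frac1n\sum_{i=1}^n\big\langle\beta(\theta-\theta_t)-\theta_t,\ \varphi(x_i,y_i)-\varphi(x_i,y_i')\big\rangle^2.\tag{1}$$
Its ideal target is $(1+1/\beta)\theta_t$.

**Black-Box Self-Rewarding.** An algorithm that reads $\theta_0$ can simply rescale it. As in earlier lower bounds for sharpening, we therefore give access to the base model only through calls.

**Definition 3.1 ($(T,n)$-Algorithm).** The algorithm may be randomized. It knows $d$, $\mathcal Y$ and numerical bounds on the instance, but not $\theta_0$ or $\varphi$. In round $t=0,\dots,T-1$ it chooses any $w_t\in\mathbb R^d$, with $w_0=0$, deploys $\pi_t=p_{w_t}$, and makes at most $n$ adaptive calls.

A call uses a fresh or previously drawn prompt $x$. It either generates $y\sim\pi_t(\cdot\mid x)$ or names any $y\in\mathcal Y$. It returns
$$y,\qquad\varphi(x,y),\qquad\log\pi_t(y\mid x)+\nu_t(x).$$
The normalization error satisfies $|\nu_t(x)|\le1/n$ and may depend arbitrarily on the instance and the past. After the last round the algorithm outputs any $w_T\in\mathbb R^d$, and $\pi_T=p_{w_T}$.

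Reward differences are exact, so $\nu_t$ has no effect on pairwise losses such as (1). The definition allows any loss, regularization schedule, momentum, preconditioner or replay buffer.

## 4 Fundamental Limitations of Multi-Round Self-Rewarding

We first show that the condition number can resist every algorithm for polynomially many rounds.

**Theorem 4.1 (Round Lower Bound).** *There is a universal constant $C$ with the following property. Let $M\ge2$ and $n,T\ge1$ be integers, and suppose that*
$$d>240\,T,\qquad R\ge C\,T^{3/2}\log(2nT).$$
*For every $(T,n)$-algorithm, there are a single-prompt instance with $\|\theta_0\|\le R$ and admissible normalization errors such that:*

1. *$\gamma_0=1$ and $1+M/e\le\kappa_0\le1+0.369M$;*
2. *the eigenvalues of $\mathbb E_{y\sim\pi_0}[\varphi\varphi^\top]$ satisfy $\lambda_i\le e^{1-i}$;*
3. *with probability at least $4/5$, we have $\kappa_T\ge0.9\,\kappa_0$.*

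*For $M=2$ we have $\kappa_0<2$, and on this event the failure rate at level $1/3$ equals one.*

**Remark 4.2 (Source of the Difficulty).** When $M=2$, a few samples identify the best response. The hard part is finding weights that express this knowledge. Suppressing its visible rivals raises many hidden groups of responses. Each group must be suppressed along its own coordinate, with an unknown sign. Whichever model is deployed, only a constant number of new groups become visible on average.

**Remark 4.3 (Spectral Decay).** Corollary 6.4 of Fu et al. replaces the ambient dimension by an effective dimension. Item 2 shows that decay under the base model cannot control the number of rounds. Directions with negligible initial variance become decisive after an update.

## 5 Finite-Sample Analysis for Accelerated Self-Rewarding

We now match the lower bound. Our only assumption concerns the base model.

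**Assumption 5.1 (Base Condition Number and Margin).** The algorithm knows $\kappa\ge2$ and $\gamma\in(0,1]$ such that $\kappa_0\le\kappa$ and $\gamma_0\ge\gamma$.

For $\varepsilon,\delta,\rho\in(0,1/2]$, set $\Lambda=\log\frac{R\kappa}{\gamma\delta\varepsilon}$. This quantity involves neither $n$ nor $d$.

**Theorem 5.2 (Accelerated Self-Rewarding).** *There is $n_0=\mathrm{poly}(d,R,\kappa,1/\gamma,1/\delta,1/\varepsilon,\log(1/\rho))$ with the following property. For every $r\in[1,R]$ and $n\ge n_0e^{8r}$, there is a $(T,n)$-algorithm with*
$$T=O\big(\Lambda^2\min\{d,(R/r)^{2/3}\}\big)$$
*such that, under Assumption 5.1, with probability at least $1-\rho$,*
$$\mathbb P_{x\sim\mu}\big[\pi_T(y_0^*(x)\mid x)\le1-\delta\big]\le\varepsilon.\tag{2}$$

Since (2) refers to the *base* model's top response, it is stronger than a bound on the failure rate.

**Remark 5.3 (Proof Sketch for Theorem 5.2).** Suppose the current model is $p_w$. An ideal self-rewarding step with $\beta=1$ squares its probabilities, giving $p_{2w+\theta_0}$. This unknown target is within distance $R$ of the known point $2w$, however large $w$ has become.

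One round of importance sampling estimates the KL divergence from the target on a ball of radius proportional to $r$. Local acceleration then reaches the target in $\widetilde O(\min\{d,(R/r)^{2/3}\})$ rounds, and $O(\Lambda)$ squarings suffice. Using the *current* model as the reward matters here. A confident multiple of $\theta_0$ can lie at distance of order $R/\gamma$, whereas each squaring searches a ball of radius $O(R)$.

**Corollary 5.4 (Optimal Number of Rounds).** *Let $\delta\le1/3$ and $n\ge\max\{n_0^2,e^{16},R\}$. Let $T^\star$ be the least $T\ge1$ for which some $(T,n)$-algorithm has failure rate at most $\varepsilon$, with probability at least $1-\rho$, on every instance satisfying Assumption 5.1. Then, up to universal constants,*
$$\Psi\lesssim T^\star\lesssim\Lambda^2\Psi,\qquad\Psi=\min\{d,\ 1+(R/\log n)^{2/3}\}.$$
*The same bounds hold if the goal is (2).*

*Proof.* For the upper bound, take $r=\min\{R,(\log n)/16\}$ in Theorem 5.2. For the lower bound, take $M=2$ in Theorem 4.1 and use $\log(2nT)\le3\log n$ for $T\le R$. ∎

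**Remark 5.5 (Why Iteration Helps).** In the setting of Corollary 5.4, but for arbitrary $n$, success in $T<d/240$ rounds requires
$$n>\frac1{2T}\exp\Big(\frac{R}{CT^{3/2}}\Big).$$
Conversely, once $T$ exceeds a constant multiple of $\Lambda^2$, a budget of $n_0\exp(O(1+\Lambda^3R/T^{3/2}))$ suffices.

For example, let $d=241$ and hold all parameters except $R$ fixed. One round needs $e^{\Omega(R)}$ samples, whereas $O(\log^2R)$ rounds need only $\mathrm{poly}(R)$. Iteration thus has the decisive advantage that Fu et al. anticipated, and it has it even when $\kappa_0<2$.

## 6 Application to the DPO Update: The Two-Dimensional Case

Gradient descent on (1), started at $\theta_t$ with a small enough step size, converges to the nearest minimizer,
$$\theta_{t+1}=\theta_t+\beta^{-1}\mathsf P_t\theta_t,\tag{3}$$
where $\mathsf P_t$ projects onto the span of the sampled feature differences. In constant dimension, Theorem 5.2 needs only polylogarithmically many rounds. Update (3) can be much slower.

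**Proposition 6.1 (Slow Progress of DPO).** *Let $T\ge1$, $\rho\le1/2$, $n\ge9\log(2T/\rho)$ and $1/\beta\ge2\log(4nT/\rho)$. There is an instance with one prompt, three responses and $d=2$ on which update (3), with $n$ pairs per round, satisfies the following with probability at least $1-\rho$. For every $t\le T$,*
$$\|\theta_t\|\le5\sqrt T/\beta,\qquad\gamma_t\ge1,\qquad\tfrac12\le\pi_t(y_t^*)\le0.9.$$

**Remark 6.2 (Consequence for the Existing Guarantee).** Take $\beta=n^{-1/2}$, $\rho=1/4$, any $T\le n$, and $n$ large. A parameter ball of radius $B=O(n^{3/2})$ contains all these iterates and their ideal targets. Hence the realizability, confidence and margin assumptions of Fu et al. hold along the trajectory. Their Theorem 6.2 bounds the failure rate at level $0.1$ by $\widetilde O(n^{-1/2})$, but it equals one.

The step of their proof that fails is the bound $C_{\pi_1}\le\alpha\kappa_0$ on the learned policy's concentrability $C_{\pi_1}=\sum_y\pi_1(y)^2/\pi_0(y)$, with $\alpha$ treated as a constant. In our example this sum is $\Omega(e^{1/(2\beta)})$.

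## 7 Conclusion

For black-box linear softmax models with a base margin and polynomially large batches, self-rewarding takes $\widetilde\Theta(\min\{d,1+(R/\log n)^{2/3}\})$ rounds. A poor initial condition number costs only logarithmic factors in rounds. The main cost is discovering the responses that the updates themselves promote, and neither a well-conditioned start nor spectral decay removes it.

# Appendix

## Overview

- **Appendix A** states the limitations of the results.
- **Appendix B** proves the round lower bound.
- **Appendix C** constructs and analyzes the accelerated algorithm.
- **Appendix D** gives the two-dimensional example.

## A Limitation

Theorem 4.1 concerns algorithms that deploy one model per round and output a member of the linear softmax class. It does not cover reading or rescaling the base weights, inference-time selection, or infinitely precise normalizers. Its instance contains responses with identical features, so margins can vanish after round zero. It is Proposition 6.1 that addresses the all-round margin assumption of Fu et al.

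Theorem 5.2 counts rounds and calls, not running time, and its polynomial is not optimized. It uses many responses per prompt and revisits prompts. We do not know whether two responses per fresh prompt achieve the same round count.

## B Proof of Theorem 4.1: Round Lower Bound

### Step 1: Construction of a Random Instance

Set
$$m=240T,\qquad h=\frac1{16m},\qquad G=\log(1000nTm),\qquad D=640Gm,\qquad N=Me^G.$$
Draw independent uniform signs $\sigma_1,\dots,\sigma_m$. For every triple $(k,s,j)\in[m]\times\{\pm1\}\times\{1,2,\dots\}$, draw an independent Bernoulli($h$) *mark*. Let $b_{k,s}$ be the least $j$ whose mark is one, and put $b_k=b_{k,\sigma_k}$.

With orthonormal vectors $\mathbf e_0,\dots,\mathbf e_m$, define
$$\theta_0=2D\mathbf e_0+2\sum_{k=1}^m\sigma_k(D+Gb_k)\mathbf e_k.$$
The responses are listed below, with their logits under a shift $w=2z$.

| Type | Number | Feature | Logit |
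|---|---|---|---|
| Leader | $1$ | $0$ | $0$ |
| Rivals | $M$ | $-\mathbf e_0/(2D)$ | $-1-z_0/D$ |
| Group $k\in[m]$ | $M$ each | $(\mathbf e_0-\sigma_k\mathbf e_k)/2$ | $z_0-\sigma_kz_k-Gb_k$ |
| Fillers | $N$ | $-\mathbf e_0/2$ | $-D-z_0$ |

The names of the responses are assigned by an independent uniform permutation.

### Step 2: Properties of the Base Model

At $z=0$ the leader is the top response and $\gamma_0=1$. The groups and fillers contribute at most $M(m+1)e^{-G}\le0.0011M$ to the partition function. This proves item 1.

Since $\mathbb Eb_k^2\le2/h^2$,
$$\mathbb E\|\theta_0\|^2\le4D^2+8mD^2+4096G^2m^3\le9mD^2.$$
By Markov's inequality, $\|\theta_0\|\le15\sqrt m\,D$ except with probability $0.04$. This bound is at most $R$ when $C$ is large enough.

Order the offsets as $b_{(1)}\le\dots\le b_{(m)}$. For $j\ge2$,
$$\mathbb P[b_{(j)}<j]\le\binom mj(jh)^j\le(e/16)^j.$$
Hence $b_{(j)}\ge j$ for all $j$, except with probability $0.04$. On this event, comparison with the rivals shows that the $i$-th group in this order has base probability at most $e^{1-Gi}$.

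The leader, rivals, fillers and first $j-1$ groups span at most $j$ dimensions. Therefore $\lambda_{j+1}$ is at most the trace contributed by the other groups:
$$\lambda_{j+1}\le\sum_{i\ge j}e^{1-Gi}\le e^{-j}.$$
Together with $\lambda_1\le1$, this proves item 2.

### Step 3: Exposing the Groups That a Round Can See

Every group starts *closed*. To *open* a group is to expose its sign and all its marks. We maintain the invariant that a closed group has an unexposed sign and that all its exposed marks are zero.

When the algorithm deploys $w=2z$, give the triple $(k,s,j)$ the height $z_0-sz_k-Gj$. Only finitely many triples lie above any given height. Before answering calls, perform the following scan, stopping early if all groups become open.

1. Visit the triples of currently closed groups in nonincreasing order of height, exposing their marks. On finding a one at $(k,s,j)$, open group $k$. Necessarily $j=b_{k,s}$. If $s=\sigma_k$, end this phase and call the current height $H$.
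2. Expose all marks of closed groups at heights in $(H-G,H]$. Open every group for which a one is found.

Suppose some group is still closed. Then an open group has logit $H$, and every closed group has logit at most $H-G$. All groups have the same size, so
$$\frac{\pi_t(\text{closed groups})}{1-\pi_t(\text{closed groups})}\le me^{-G}=\frac1{1000nT}.\tag{4}$$

Choose $\nu_t=-\log(1-\pi_t(\text{closed groups}))$, which is admissible by (4). For a response outside the closed groups, the reported reward is then its log-probability conditional on avoiding those groups.

### Step 4: Coupling with a Simulation

In the *simulation*, responses are generated from $\pi_t$ conditioned on avoiding the closed groups. If the algorithm names a response in a closed group, the simulation aborts and outputs zero. Couple it with the real interaction so that they agree until an abort, or until a real generation falls in a closed group. By (4), the latter has probability at most $0.001$.

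To bound aborts, condition on the signs, the marks and a simulated transcript with no abort so far. Permuting the names of closed-group responses and unseen fillers leaves the likelihood of that transcript unchanged. At least $N-nT\ge N/2$ fillers are unseen. The next call therefore aborts with probability at most $2mM/N$. Summing over the $nT$ calls gives $0.002$.

The simulation depends only on the naming, the exposed variables and independent auxiliary randomness. Conditional on its history, all unexposed signs and marks thus keep their independent prior laws.

Each opening in phase 1 ends that phase with probability $1/2$, so phase 1 opens at most two groups in expectation. Phase 2 examines at most one mark for each pair $(k,s)$. Each such mark is either a known zero or a fresh Bernoulli($h$) variable, so phase 2 opens at most $2mh=1/8$ groups in expectation. Consequently,
$$\mathbb E[\text{number of open groups at the end}]\le3T=m/80.\tag{5}$$

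### Step 5: The Final Condition Number

Call group $k$ *short* if both $b_{k,+1}$ and $b_{k,-1}$ are at most $64m$. A group fails to be short with probability at most $2e^{-4}$. By (5), the expected number of groups that are open or not short is at most $m/20$. So, with probability at least $0.9$, at least $m/2$ groups are closed and short.

Let $2z$ be the simulated output. Condition on all marks, the naming, the auxiliary randomness and the exposed signs. This fixes $z$ and the set of closed short groups, whose signs remain independent and uniform. Except with probability $2^{-m/2}$, one of these groups has $\sigma_kz_k\le0$. Its logit is then at least
$$z_0-64Gm=z_0-D/10.$$
There are two cases.

- If the leader is the unique top response, then $z_0<D/10$. Each rival has logit above $-1.1$, so $\kappa_T\ge1+Me^{-1.1}$.
- Otherwise, at least $M$ responses share the top logit, so $\kappa_T\ge M\ge1+Me^{-1.1}$.

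Since $e^{-1.1}>0.9\cdot0.369$, both cases give $\kappa_T\ge0.9\kappa_0$.

The exceptional probabilities in Steps 2, 4 and 5 sum to at most $0.08+0.003+0.1+2^{-120}<1/5$. By averaging, some fixed choice of signs, marks and names satisfies the conclusions of Step 2 and gives item 3 in the real interaction.

For $M=2$, item 3 gives $\kappa_T\ge0.9(1+2/e)>3/2$, which proves the last assertion. ∎

## C Proof of Theorem 5.2: Accelerated Self-Rewarding

Write $\mathbb B(a,r)$ for the closed ball with center $a$ and radius $r$. We use two elementary facts. First, $-\log p_w(y\mid x)$ is convex and 2-Lipschitz in $w$, so $p_w(y\mid x)$ is also 2-Lipschitz. Second, a ball of radius $A$ has an $s$-net of size at most $(1+2A/s)^d$.

### C.1 Minimization from Local Estimates

**Lemma C.1.** *Let $1\le r\le R$, $\zeta\in(0,1)$ and $\xi=\zeta/(16R^2)$. Let $F:\mathbb R^d\to\mathbb R$ be convex and 2-Lipschitz. Suppose that $F(w^\star)\le0$ and that we know $v_0$ with $\|v_0-w^\star\|\le R$. A query at $a$ returns a convex function $\widehat F:\mathbb R^d\to\mathbb R$ with $|\widehat F-F|\le\xi$ on $\mathbb B(a,2r)$. Then*
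$$O\big(\log(2R/\zeta)\min\{d,(R/r)^{2/3}\}\big)$$
*queries suffice to find $u$ with $F(u)\le\zeta$ and $\|u-w^\star\|\le4R$.*

*Proof.* Fix $\tau\in[1/R,1]$, to be chosen below. Start with $u=v=v_0$ and $U=2R$. We maintain $F(u)\le U$ and $\|v-w^\star\|\le3R$.

While $U>\zeta$, query $a=(1-\tau)u+\tau v$, and let $b$ minimize $\widehat F$ on $\mathbb B(a,r)$.

*Descent step.* If $\widehat F(b)\le(1-\tau/2)U$, replace $u$ by $b$ and $U$ by $(1-\tau/4)U$. The invariant holds because $\xi\le\tau U/4$. There are $O(\tau^{-1}\log(2R/\zeta))$ such steps.

*Cutting step.* Otherwise $\widehat F(b)>(1-\tau/2)U$. The point $a^\star=(1-\tau)u+\tau w^\star$ satisfies $F(a^\star)\le(1-\tau)U$ and $\|a^\star-b\|\le4R$. With $s=1/(4R)$, the point $b'=b+s(a^\star-b)$ lies in $\mathbb B(a,2r)$. By convexity of $F$,
$$\widehat F(b')\le(1-s)\widehat F(b)+s(1-\tau)U+2\xi<\widehat F(b)-\frac{s\tau U}2+2\xi\le\widehat F(b).$$
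Thus $b$ is not a global minimizer of $\widehat F$. The optimality condition on the ball gives $b=a+r\psi$ for a unit vector $\psi$, with a positive multiple of $-\psi$ in $\partial\widehat F(b)$. The subgradient inequality at $b'$ then forces $\langle\psi,a^\star-b\rangle>0$, that is,
$$\langle\psi,w^\star-v\rangle>r/\tau.\tag{6}$$
A cutting step changes only $v$. We use whichever of the following two variants has the smaller query bound.

*Accelerated variant.* Take $\tau=(r/R)^{2/3}$ and replace $v$ by $v+(r/\tau)\psi$. By (6), $\|v-w^\star\|^2$ falls by at least $(r/\tau)^2$. Hence $\|v-w^\star\|\le R$ throughout, and there are at most $(R\tau/r)^2=(R/r)^{2/3}$ cutting steps. Moreover,
$$\|b-w^\star\|\le(1-\tau)\|u-w^\star\|+\tau R+r.$$
Since $r\le\tau R$, induction gives $\|u-w^\star\|\le2R$.

*Centroid variant.* Take $\tau=1$ and let $v$ be the centroid of a convex body $K$, initially $\mathbb B(v_0,2R)$. At a cutting step, intersect $K$ with $\{w:\langle\psi,w-v\rangle\ge0\}$. By (6), $K$ always contains $\mathbb B(w^\star,r)$.

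Grünbaum's theorem (1960) states that a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. There are therefore $O(d\log(2R/r))$ cutting steps. Finally, $\|v-w^\star\|\le3R$ and $\|u-w^\star\|\le3R+r\le4R$. ∎

### C.2 The Effect of Squaring

The *lead* of a response $y$ under a distribution $P$ is $P(y)-\max_{y'\ne y}P(y')$.

**Lemma C.2.** *If $y$ has lead $g>0$ under $P$, then it has lead at least $g(2-g)$ under $Q\propto P^2$.*

*Proof.* Let $P_1>P_2$ be the two largest probabilities, and put $S=P_1^2+P_2(1-P_1)$. Then $\sum_{y'}P(y')^2\le S\le P_1$, so the new lead is at least $g(P_1+P_2)/S$. The claim follows from $P_1+P_2-S=P_1(1-g)\ge S(1-g)$. ∎

### C.3 The Algorithm and Its Analysis

Set
$$c_0=\frac{\varepsilon}{2\kappa},\qquad g_0=\frac{c_0\gamma}8,\qquad\zeta=\Big(\frac{g_0\delta}8\Big)^2,\qquad J=\Big\lceil\log_{3/2}\frac2{g_0\delta}\Big\rceil,\qquad W=5R\,2^J.$$
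Call a prompt *good* if $\pi_0(y_0^*(x)\mid x)\ge c_0$. By Markov's inequality, the other prompts have mass at most $\varepsilon/2$.

**Step 1: Collecting prompts and candidates.** In round zero, draw
$$m=\Big\lceil\frac2\varepsilon\Big(d\log\big(1+\tfrac{32W}\delta\big)+\log\tfrac3\rho\Big)\Big\rceil$$
prompts $x_i$. Put $\alpha=4\zeta^2$ and generate $N_0=\lceil\alpha^{-1}\log(3m/(\alpha\rho))\rceil$ responses to each. Let $L_i$ be the set obtained for $x_i$. By a union bound, with probability at least $1-\rho/3$, every $L_i$ contains all responses of base probability at least $\alpha$. We work on this event.

Keep $x_i$ if some response in $L_i$ has reported probability at least $c_0/2$. Reported probabilities are correct within a factor of two. Thus every sampled good prompt is kept. On each kept prompt, $y_i=y_0^*(x_i)$ has probability at least $c_0/4\ge\alpha$. It therefore belongs to $L_i$, and its lead is at least $(c_0/4)(1-e^{-\gamma})\ge g_0$.

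If no prompt is kept, output zero; Step 4 applies to that output as well.

**Step 2: Repeated squaring.** Define
$$g_{j+1}=\min\{1-\delta/2,\ g_j+g_j(1-g_j)/2\}.$$
Until the cap is reached, each step multiplies $g_j/(1-g_j)$ by $(3-g_j)/(2-g_j)\ge3/2$. Hence $g_J=1-\delta/2$.

We construct $\bar w_0=0,\bar w_1,\dots,\bar w_J$ so that, for every kept prompt, $P_i=p_{\bar w_j}(\cdot\mid x_i)$ satisfies
$$\text{lead of }y_i\ge g_j,\qquad\sum_{y\notin L_i}P_i(y)^2\le4\zeta^2.\tag{7}$$
Step 1 gives (7) for $j=0$.

Given $\bar w_j$, let $Q_i\propto P_i^2$ and $\widetilde Q_i=Q_i(\cdot\mid L_i)$. The algorithm knows $\widetilde Q_i$ exactly. On $L_i$ it is proportional to $\pi_0(y\mid x_i)^2e^{2\langle\bar w_j,\varphi(x_i,y)\rangle}$, and the normalization error cancels. Define the convex, 2-Lipschitz function
$$F(w)=\max_{i\text{ kept}}\mathrm{KL}\big(\widetilde Q_i\,\|\,p_w(\cdot\mid x_i)\big)-\zeta.$$
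At $w^\star=2\bar w_j+\theta_0$ we have $p_{w^\star}(\cdot\mid x_i)=Q_i$. By (7), $Q_i(L_i^c)\le4\zeta^2/g_0^2\le\zeta/2$. Each divergence at $w^\star$ therefore equals $-\log Q_i(L_i)\le\zeta$, so $F(w^\star)\le0$.

Apply Lemma C.1 with $v_0=2\bar w_j$, using the queries built in Step 3, and call its output $\bar w_{j+1}$. The new distributions $P_i'$ satisfy $\mathrm{KL}(\widetilde Q_i\|P_i')\le2\zeta$. Since this divergence is at least $-\log P_i'(L_i)$, we get $P_i'(L_i^c)\le2\zeta$. This gives the second part of (7).

Conditioning on $L_i$ does not reduce the lead of $y_i$. By Pinsker's inequality, $P_i'$ is within total variation $\sqrt\zeta$ of $\widetilde Q_i$. Lemma C.2 then shows that the new lead is at least
$$g_j(2-g_j)-2\sqrt\zeta\ge g_{j+1},$$
because $2\sqrt\zeta=g_0\delta/4\le g_j(1-g_j)/2$. This completes the induction.

The algorithm outputs $\bar w_J$, which gives every kept $y_i$ probability at least $1-\delta/2$. Since $\|\bar w_{j+1}\|\le2\|\bar w_j\|+5R$, we also have $\|\bar w_J\|\le W$.

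**Step 3: Answering one query in one round.** To query $a$, deploy $p_a$. For each kept prompt, score every response in $L_i$ and generate $N$ fresh responses. Omitting $x_i$ from the notation,
$$\mathrm{KL}(\widetilde Q_i\|p_{a+v})=\mathrm{KL}(\widetilde Q_i\|p_a)-\langle v,\mathbb E_{\widetilde Q_i}\varphi\rangle+\log Z_i(v),\qquad Z_i(v)=\mathbb E_{p_a}e^{\langle v,\varphi\rangle}.$$
The first term is known to within $1/n\le\xi/2$, and the second is known exactly. Replace $Z_i$ by its sample average $\widehat Z_i$. Taking the maximum over $i$ and subtracting $\zeta$ gives a convex function $\widehat F$.

For $\|v\|\le2r$, the summands lie in $[e^{-2r},e^{2r}]$. Hoeffding's inequality gives
$$\mathbb P\Big[|\log\widehat Z_i(v)-\log Z_i(v)|>\frac\xi4\Big]\le\mathbb P\Big[|\widehat Z_i(v)-Z_i(v)|>\frac{e^{-2r}\xi}4\Big]\le2\exp\Big(-\frac{Ne^{-8r}\xi^2}8\Big).$$
Both logarithms are 1-Lipschitz in $v$. Accuracy $\xi/4$ on a $(\xi/8)$-net therefore gives accuracy $\xi/2$ on the whole ball. Take
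$$N=\Big\lceil\frac{8e^{8r}}{\xi^2}\Big(d\log\big(1+\tfrac{32R}\xi\big)+\log\tfrac{6mT}\rho\Big)\Big\rceil.$$
Condition on the past in each round, and take a union bound over net points, prompts and rounds. With probability at least $1-\rho/3$, every query has the accuracy that Lemma C.1 requires.

On this event, the number of rounds is at most
$$T=1+J\cdot O\big(\log(2R/\zeta)\min\{d,(R/r)^{2/3}\}\big)=O\big(\Lambda^2\min\{d,(R/r)^{2/3}\}\big).$$
The algorithm stops at this limit in any case. Each round uses at most $m(N_0+N)$ calls. Both this number and $2/\xi$ are at most $n_0e^{8r}$ for a polynomial $n_0$ as stated.

**Step 4: Generalization.** Fix a $(\delta/16)$-net of $\mathbb B(0,W)$. For each net point $w'$, let
$$E_{w'}=\{x\text{ good}:\ p_{w'}(y_0^*(x)\mid x)<1-3\delta/4\}.$$
By the choice of $m$, with probability at least $1-\rho/3$, every such set of mass above $\varepsilon/2$ contains a sampled prompt.

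Let $w'$ be the net point nearest to the output. The two models' probabilities differ by at most $\delta/8$. Every sampled good prompt is kept, so it satisfies $p_{w'}(y_i\mid x_i)\ge1-5\delta/8$ and lies outside $E_{w'}$. Hence $\mu(E_{w'})\le\varepsilon/2$.

On good prompts outside $E_{w'}$, the output gives $y_0^*(x)$ probability at least $1-7\delta/8$. Adding the mass of prompts that are not good proves (2). The three exceptional events have total probability at most $\rho$. ∎

## D Proof of Proposition 6.1: Slow Progress of DPO

### Step 1: The Instance

Write $\eta=1/\beta$. The hypotheses give $\eta\ge4$. Set
$$q=2^{1/T},\qquad\varrho=\frac{1+\eta-q^2}{\eta q}.$$
Then $\varrho\ge0$, and
$$1-\varrho=\frac{(q-1)(\eta+q+1)}{\eta q}\ge1-\frac1q\ge\frac1{2T}.$$
Choose unit vectors $a_1,a_2\in\mathbb R^2$ with $\langle a_1,a_2\rangle=-\varrho$. Give responses $0,1,2$ the features $0,-a_1,-a_2$. The logit gap between response $0$ and response $i$ is $z_i=\langle\theta,a_i\rangle$. Choose $\theta_0$ so that $(z_1,z_2)=(1,(1+\eta)/q)$.

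### Step 2: The Two Rivals Alternate

We show by induction that, with high probability, the smaller gap in round $t$ is $q^t$ and the larger is $(1+\eta)q^{t-1}$.

In this state, for $t\le T$, the smaller gap lies in $[1,2]$ and the larger is at least $\eta/2\ge2$. The distant rival appears among the $2n$ responses with probability at most $2ne^{-\eta/2}\le\rho/(2T)$. A given pair consists of response $0$ and the near rival with probability at least
$$\frac{2e^{-2}}{(1+e^{-1}+e^{-2})^2}>\frac19.$$
So no such pair occurs with probability at most $e^{-n/9}\le\rho/(2T)$.

Outside these two events, $\mathsf P_t$ projects onto the line through $a_i$, where $i$ is the near rival. Thus $\theta_{t+1}=\theta_t+\eta q^ta_i$. This rival's gap becomes $(1+\eta)q^t$, while the other gap becomes
$$(1+\eta)q^{t-1}-\varrho\eta q^t=q^{t+1}.$$
This is the claimed state with the rivals exchanged. By a union bound, it holds for every $t\le T$ with probability at least $1-\rho$.

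### Step 3: Confidence and Norm

On this event $\gamma_t=q^t\ge1$, and
$$\frac12\le\frac1{1+e^{-1}+e^{-2}}\le\pi_t(0)\le\frac1{1+e^{-2}}<0.9.$$
Finally, $z_1+z_2\le2(2+\eta)\le3\eta$. Inverting the Gram matrix of $a_1,a_2$ gives
$$\|\theta_t\|^2=\frac{z_1^2+z_2^2+2\varrho z_1z_2}{1-\varrho^2}\le\frac{(z_1+z_2)^2}{1-\varrho}\le18\eta^2T.$$
Hence $\|\theta_t\|\le5\sqrt T/\beta$. ∎
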